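\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Statistical Error Bounds in Meta-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A meta-learner sees finitely many tasks and finitely many observations of each,
and both limitations contribute to its error. For linear regression with $M$
tasks and $2N$ observations per task, Gao and Sener bounded this error for MAML
and for domain randomized search by explicit terms of order $M^{-1/2}$ and
$N^{-1/2}$. We give one short, self-contained proof of both bounds. It counts
repeated indices in the gradient of a single task and then applies Bernstein's
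inequality across tasks. The proof needs no sub-Gaussian assumption and shows
that the terms of order $N^{-1/2}$ can be deleted. What remains for MAML is a
bias of order $1/N$, and this order is attained.
\end{abstract}

\section{Introduction}

Meta-learning uses data from earlier tasks to find an initialization from which
a new task is learned quickly. MAML~\cite{maml} trains the initialization to
perform well after a gradient step. Domain randomized search (DRS), or joint
training, ignores that step and fits the pooled data. Gao and Sener~\cite{gs}
describe the choice between them as a trade-off: MAML models the problem more
faithfully, while DRS is easier to train.

Their paper states five theorems. We take its main result to be the pair of
explicit statistical error bounds for linear regression, Theorems~3 and~4, whose
proofs fill the largest part of its appendix. Those proofs show that the
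empirical moments of every sampled task are accurate at once. For MAML this takes
five lemmas, the matrix Bernstein inequality, sub-Gaussian covariance estimation,
an expansion into thirteen terms and a union bound over $4M+2$ events.

The estimators, however, depend only on averages over tasks. This raises a
question: \emph{does any individual task need to be estimated accurately?} It
does not, and dropping this requirement removes most of the proof.
\begin{itemize}
\item We prove both bounds, with the $N^{-1/2}$ terms removed, from one moment
computation and two applications of one concentration inequality
(Section~\ref{sec:bounds}). We prove that inequality as well.
\item We deduce their modeling error result, Theorem~5, from the same
computation, for twice the range of learning rates (Section~\ref{sec:model}).
\item For completeness, we derive their non-convex results, Theorems~1 and~2,
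with one numerical constant corrected (Section~\ref{sec:nonconvex}).
\end{itemize}

\subsection{Formulation and Summary of the Argument}

Tasks $\gamma$ are drawn from a fixed distribution, and $\R(\theta;\gamma)$ is
the risk of the parameter $\theta$ on task $\gamma$. For an inner learning rate
$\alpha\ge0$, the population objective of MAML is
\begin{equation}\label{eq:objective}
F_\alpha(\theta)=\E_\gamma\big[\R(\theta-\alpha\nabla\R(\theta;\gamma);\gamma)\big],
\end{equation}
and that of DRS is $F_0$. The minimum of the objective is the \textbf{modeling
error}. The distance from its minimizer $\theta^*$ to the empirical minimizer
$\hat\theta$ is the \textbf{statistical error}.

In linear regression, $\hat\theta$ minimizes an average of $M$ i.i.d.\ quadratic
functions, one per task. Its error is therefore determined by their average
Hessian and their average gradient at $\theta^*$. The gradient of one task is
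itself an average of terms that each involve three observations. A term is biased
only if an observation occurs in it twice, and such terms make up a fraction
$1/N$ of the total. The same count controls the second moment. Bernstein's
inequality over the $M$ tasks then gives the result.

\section{Errors in Meta-Linear Regression}\label{sec:linreg}

We first bound the statistical error and then turn to the modeling error. The
proofs are in Appendix~\ref{app:linreg}.

\subsection{Formal Setup and Assumptions}

Given the task $\gamma$, observations $(x,y)\in\mathbb{R}^p\times\mathbb{R}$ are
i.i.d.\ with
\[
y=\theta_\gamma^\top x+\epsilon,\qquad Q_\gamma=\E[xx^\top\mid\gamma],
\]
where $\epsilon$ is independent of $x$, with mean zero and variance
$\sigma_\gamma^2$. Writing $\norm{u}_Q^2=u^\top Qu$, the risk is
$\R(\theta;\gamma)=\frac12\norm{\theta-\theta_\gamma}_{Q_\gamma}^2+\frac12\sigma_\gamma^2$.

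We use one notation for both methods, \emph{with $\alpha=0$ in the case of DRS}.
Put
\[
S_\gamma=(I-\alpha Q_\gamma)Q_\gamma(I-\alpha Q_\gamma),\qquad
\lambda=\lambda_{\min}(\E S_\gamma),
\]
and suppose, as in~\cite{gs}, that $\lambda>0$. A gradient step multiplies
$\theta-\theta_\gamma$ by $I-\alpha Q_\gamma$, so
\begin{equation}\label{eq:population}
F_\alpha(\theta)=\tfrac12\E\big[\norm{\theta-\theta_\gamma}_{S_\gamma}^2+\sigma_\gamma^2\big],
\qquad \theta^*=(\E S_\gamma)^{-1}\E[S_\gamma\theta_\gamma].
\end{equation}

The data consist of $M$ independent tasks with $2N$ observations each. For a task
with observations $(x_i,y_i)$, the adapted parameter is
\[
\tilde\theta(\theta)=\theta-\frac\alpha N\sum_{l=1}^N x_l(x_l^\top\theta-y_l),
\]
and the losses of the two methods are
\[
\ell^{drs}(\theta)=\frac1{4N}\sum_{k=1}^{2N}(x_k^\top\theta-y_k)^2,\qquad
\ell^{maml}(\theta)=\frac1{2N}\sum_{k=N+1}^{2N}\big(x_k^\top\tilde\theta(\theta)-y_k\big)^2 .
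\]
The estimate $\hat\theta$ minimizes the average of the relevant loss over the $M$
tasks.

The assumptions of~\cite{gs} are the following, each holding almost surely.
\textbf{A1:} $\norm{Q_\gamma}\le\beta$. \textbf{A2:} Parameters, features and
noise are bounded, $\norm{\theta_\gamma-\theta^*}\le\tau$, $\norm{x}\le\xi$ and
$|\epsilon|\le\phi$.\footnote{For MAML, $\tau$ is called $\tau'$ in~\cite{gs}.
The constants $\xi$ and $\phi$ are named in the appendix of that paper.}
\textbf{A3:} Given $\gamma$, the feature $x$ is sub-Gaussian with parameter $K$.
Matrix norms are operator norms unless marked as Frobenius norms, and
$\Var S_\gamma=\E(S_\gamma-\E S_\gamma)^2$.

\subsection{Bounds on Statistical Error}\label{sec:bounds}

We begin with the result to be proved. Let $\omega$ be logarithmic in
$\delta^{-1}$, $M$ and $p$, let $C$ be a constant, and set
\begin{gather*}
c_1=\norm{\theta^*}\sqrt{2\omega\norm{\Var S_\gamma}}
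+\sqrt{2\omega\tr\Var(S_\gamma\theta_\gamma)},\\
c_2=\beta CK^2\sqrt{p+\omega},\qquad
c_3=\sqrt{\omega\tr\E[\sigma_\gamma^2Q_\gamma]}.
\end{gather*}
Theorems~3 and~4 of~\cite{gs} assert that under \textbf{A1--3}, if the
denominator below is positive, then with probability at least $1-\delta$,
\begin{equation}\label{eq:gs}
\norm{\hat\theta-\theta^*}\le\frac1{\lambda-\tilde o(1)}
\left(\frac{c_1}{\sqrt M}+\frac{c'}{\sqrt N}
+\tilde o\Big(\frac1{\sqrt M}\Big)+\tilde o\Big(\frac1{\sqrt N}\Big)\right).
\end{equation}
Here $c'=\tau c_2/\sqrt2+c_3$ for DRS and
$c'=(1+3\alpha\beta)^2\tau c_2+\sqrt2(1+\alpha\beta)^2c_3$ for MAML. The notation
$\tilde o$ refers to growing $M$ and $N$ and hides logarithms and constants of
the problem. The last two terms are omitted from the statements in~\cite{gs} and
appear in this form at the end of the proofs.

Our bounds involve three constants,
\[
v=\E\norm{S_\gamma(\theta^*-\theta_\gamma)}^2,\qquad
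a=(1+\alpha\xi^2)^2\xi^2,\qquad
b=(1+\alpha\xi^2)^2\xi(\xi\tau+\phi),
\]
and omit no terms.

\begin{theorem}[DRS]\label{thm:drs}
Assume \textbf{A2}, and let $0<\delta<1$ and $\omega\ge\ln(4/\delta)$. If
$\lambda>2a\sqrt{\omega/M}$, then with probability at least $1-\delta$ the DRS
estimate is unique and
\[
\norm{\hat\theta-\theta^*}\le\frac1{\lambda-2a\sqrt{\omega/M}}
\left(\sqrt{\frac{2v\omega}M}+b\sqrt{\frac\omega{MN}}+\frac{2b\omega}{3M}\right).
\]
\end{theorem}

\begin{theorem}[MAML]\label{thm:maml}
Under the same conditions, for any $\alpha\ge0$, with probability at least
$1-\delta$ the MAML estimate is unique and
\[
\norm{\hat\theta-\theta^*}\le\frac1{\lambda-2a\sqrt{\omega/M}}
\left(\sqrt{\frac{2v\omega}M}+\frac{3b\omega}M+\frac{3b}N\right).
\]
\end{theorem}

These theorems imply \eqref{eq:gs}. By \eqref{eq:population},
\[
S_\gamma(\theta^*-\theta_\gamma)
=(S_\gamma-\E S_\gamma)\theta^*-\big(S_\gamma\theta_\gamma-\E[S_\gamma\theta_\gamma]\big),
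\]
so the triangle inequality in $L^2$ gives $\sqrt{2v\omega}\le c_1$. The other
terms in the parentheses are $O(\omega/M+1/N)$, and $2a\sqrt{\omega/M}=\tilde
o(1)$. The values of $\omega$ in~\cite{gs} are at least
$\ln(2(pM+2M+2p+1)/\delta)$, so they are admissible. \emph{Hence \eqref{eq:gs}
holds with the same $c_1$, and it remains true with $c'$ replaced by zero.} The
constants inside the higher order terms differ between the two proofs, and we do
not claim that ours are always the smaller ones.

Gao and Sener compare the two values of $c'$ to argue that MAML depends less
favorably on $N$. Although these terms can be deleted, the conclusion stands. By
Theorem~\ref{thm:drs}, the error of DRS vanishes as $M\to\infty$ for every fixed
$N$. That of MAML need not: in Appendix~\ref{app:example} it converges to
$1/(2N+1)$.

\subsection{Modeling Error}\label{sec:model}

The mean Hessian used in the proof of Theorem~\ref{thm:maml} also describes the
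risk after adaptation. It is the matrix
\[
A_\gamma=S_\gamma+\frac{\alpha^2}N\big(\E[xx^\top Q_\gamma xx^\top\mid\gamma]-Q_\gamma^3\big).
\]

\begin{theorem}\label{thm:model}
Assume \textbf{A1--2}. For every $\theta$,
\[
\E\,\R(\tilde\theta(\theta);\gamma)=\frac12\E\Big[\norm{\theta-\theta_\gamma}_{A_\gamma}^2
+\sigma_\gamma^2+\frac{\alpha^2}N\sigma_\gamma^2\tr(Q_\gamma^2)\Big].
\]
As $N\to\infty$, this function converges to $F_\alpha$ and its minimizer
converges to that of $F_\alpha$. If $0\le\alpha\le2/\beta$, then
$\min F_\alpha\le\min F_0$.
\end{theorem}

Together with \eqref{eq:population}, this gives Theorem~5 of~\cite{gs}, where the
last assertion is proved for $\alpha\le1/\beta$ by differentiating the optimal
value in $\alpha$.

\section{The Non-Convex Case through the Lens of the Descent Lemma}\label{sec:nonconvex}

This section is independent of the main result. Its proof is in
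Appendix~\ref{app:nonconvex}.

The learner runs $T^{tr}$ steps of SGD on $F_\alpha$, followed by $T^{te}$ steps
on the risk of a fresh task, using independent calls to unbiased oracles. Each
training step averages over $M$ fresh tasks. For each of them, DRS averages $2N$
gradient calls. MAML uses $(I-\alpha\hat h)\hat g_2$, where $\hat h$ averages $D$
Hessian calls at $\theta$, $\hat g_1$ averages $N$ gradient calls at $\theta$,
and $\hat g_2$ averages $N$ gradient calls at $\theta-\alpha\hat g_1$. Each test
step averages $N$ gradient calls.

The assumptions are as follows. \textbf{B1:} $0\le\R\le\Delta$. \textbf{B2:} Each
risk is $L$-Lipschitz with $\mu$-Lipschitz gradient. \textbf{B3:} A gradient call
has total variance at most $V^d$, and $\nabla\R(\theta;\gamma)$ has total
variance at most $V^t$ over $\gamma$. \textbf{B4:} Each risk has
$\mu^H$-Lipschitz Hessian. \textbf{B5:} A Hessian call has mean squared error at
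most $V^h$.

\begin{theorem}\label{thm:nonconvex}
Let $\kappa=1+\alpha\mu$. For DRS, assume \textbf{B1--3} and set $\alpha=0$ and
$C_{tr}=\mu\big(L^2+\frac{V^t}M+\frac{V^d}{2NM}\big)$. For MAML, assume
\textbf{B1--5}, $\alpha\le1/(6\mu)$ and $D\ge2\alpha^2V^h$, and set
\[
C_{tr}=(\kappa^2\mu+\alpha\mu^HL)\Big(\kappa^2L^2+\frac2M\Big(L^2+\frac{V^d}N\Big)\Big).
\]
Let $W=C_{tr}T^{tr}+\mu(L^2+V^d/N)T^{te}$. With learning rate
$\eta=\sqrt{2(\Delta+\alpha L^2)/W}$ in both stages,
\[
\E\Bigg[\sum_{t<T^{tr}}\norm{\nabla F_\alpha(\theta^t)}^2
+\sum_{t<T^{te}}\norm{\nabla\R(\theta^{T^{tr}+t};\gamma)}^2\Bigg]
\le T^{tr}\alpha\mu\kappa^2L\sqrt{\frac{V^d}N}+\sqrt{2(\Delta+\alpha L^2)W}.
\]
\end{theorem}

Theorems~1 and~2 of~\cite{gs} have this form, with a value of $C_{tr}$ at least
as large and with $0.5(\Delta+\Lambda+\alpha L^2)$ in place of
$2(\Delta+\alpha L^2)$, where $\Lambda=\min F_\alpha\ge0$. We do not obtain the
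constant $0.5$. The last step of their proofs also yields $2$, because
$\min_{\eta>0}(u/\eta+\eta W/2)=\sqrt{2uW}$. With this correction, both of their
theorems follow from Theorem~\ref{thm:nonconvex}.

The printed constant cannot hold for all horizons. Take one task with exact
oracles and risk $6\theta^5-15\theta^4+10\theta^3$ on $[0,1]$, extended by
constants. Then $\Delta=1$, $\Lambda=0$, $L=15/8$ and $\mu=10/\sqrt3$. For
$\alpha=0$, $\theta^0=1/2$, $T^{tr}=0$ and $T^{te}=1$, the left side equals $L^2$
at every learning rate. This exceeds the printed bound $L\sqrt{\mu/2}$.

\section{Related Work}

The model, the estimators and the statements reproved here are due to Gao and
Sener~\cite{gs}, whose proof also starts from the normal equations. Collins,
Mokhtari and Shakkottai~\cite{collins} prove related convergence results for
Gaussian data, taking the population solution for a finite inner batch as the
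target. Chen and Chen~\cite{chen} bound the statistical error of MAML more
sharply under further assumptions, including task parameters that are independent
of the features and have independent coordinates. Bai et al.~\cite{bai} treat
tasks as i.i.d.\ summands in a noiseless Gaussian model with a ridge inner
solver, using the Hanson--Wright inequality and matrix concentration.

The $1/N$ order of the bias is a known feature of smooth nested problems. Closest
in spirit to our argument, Hu, Chen and He~\cite{hu} bound the bias and variance
of an empirical nested objective and then average over the outer samples; their
guarantees concern objective values. Beikmohammadi, Khirirat and
Magn\'usson~\cite{bkm} obtain this order of bias for meta-policy gradients by a
Taylor expansion.

Our tools are classical. Counting repeated indices is the usual way to compare
V-statistics with U-statistics~\cite{hoeffding}. Lemma~\ref{lem:bernstein} and
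its proof are due to Pinelis and Sakhanenko~\cite{ps} and Pinelis~\cite{pinelis}.
Applying such an inequality to both the Hessian and the gradient is standard in
least squares, as in Caponnetto and De Vito~\cite{cdv}. The proof of
Theorem~\ref{thm:nonconvex} streamlines that of~\cite{gs}, which combines the
descent argument of Ghadimi and Lan~\cite{gl} with estimates of Fallah, Mokhtari
and Ozdaglar~\cite{fallah}. Our contribution is the observation that an index
count for the gradient at $\theta^*$ replaces all concentration within tasks and
retains the constant $c_1$.

\section{Conclusion}

The statistical error bounds for DRS and MAML follow from the moments of a single
task and Bernstein's inequality across tasks. The argument also identifies the
price of MAML's inner step: the inner batch enters the gradient twice, which
creates a bias of order $1/N$. A natural next step is to find the best dependence
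of the higher order terms on the dimension when features are unbounded.

\section*{Broader Impact}

This work is theoretical. Its bounds may help in dividing a data budget between
more tasks and more observations per task.

\appendix

\section{Postponed Proofs from Section~\ref{sec:linreg}}\label{app:linreg}

\subsection{Two Lemmas}

Let $\ell$ be the loss of one random task under either method. Write
$g=\nabla\ell(\theta^*)$, and let $H$ be the Hessian of the quadratic function
$\ell$.

\begin{lemma}\label{lem:moments}
Under \textbf{A2}, we have $\norm{H}_F\le a$ and $\norm g\le b$ almost surely,
and $\E H\succeq\lambda I$. Moreover,
\begin{align*}
\norm{\E g}&\le b/N, & \E\norm g^2&\le v+7b^2/N &&\text{for MAML},\\
\E g&=0, & \E\norm g^2&\le v+b^2/(2N) &&\text{for DRS}.
\end{align*}
\end{lemma}

\begin{proof}
Consider MAML. Let $i,l$ range over $\{1,\dots,N\}$ and $k$ over
$\{N+1,\dots,2N\}$. Put $B_i=I-\alpha x_ix_i^\top$ and $B=\frac1N\sum_iB_i$, so
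that
\begin{equation}\label{eq:adapt}
\tilde\theta(\theta)-\theta_\gamma=B(\theta-\theta_\gamma)+\frac\alpha N\sum_lx_l\epsilon_l .
\end{equation}
With $w=\theta^*-\theta_\gamma$, the chain rule gives
\[
H=\frac1N\sum_k(Bx_k)(Bx_k)^\top,\qquad
g=\frac1{N^3}\sum_{i,k,l}g_{ikl},\qquad
g_{ikl}=B_ix_k\big(x_k^\top(B_lw+\alpha x_l\epsilon_l)-\epsilon_k\big).
\]
Since $\norm{B_i}\le\rho:=1+\alpha\xi^2$, we have $\norm H_F\le\rho^2\xi^2=a$ and
$\norm{g_{ikl}}\le\rho\xi(\rho\xi\tau+\alpha\xi^2\phi+\phi)=b$.

Given $\gamma$, the matrix $B$ is independent of each $x_k$ and has mean
$B_\gamma=I-\alpha Q_\gamma$. Hence
\begin{equation}\label{eq:hessian}
\E[H\mid\gamma]=\E[BQ_\gamma B\mid\gamma]
=S_\gamma+\E[(B-B_\gamma)Q_\gamma(B-B_\gamma)\mid\gamma]\succeq S_\gamma,
\end{equation}
and so $\E H\succeq\lambda I$.

If $i\ne l$, the three observations in $g_{ikl}$ are independent given $\gamma$,
so
\[
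\E[g_{ikl}\mid\gamma]=B_\gamma Q_\gamma B_\gamma w=S_\gamma w .
\]
This has mean zero by \eqref{eq:population}. The triples with $i=l$ form a
fraction $1/N$ of all triples, which gives $\norm{\E g}\le b/N$.

Likewise, $\E\norm g^2$ is the average of $\E\langle g_{ikl},g_{i'k'l'}\rangle$
over all six indices. If the indices are distinct, the two factors are
independent given $\gamma$, and the term equals $\E\norm{S_\gamma w}^2=v$. Every
other term is at most $b^2$. Seven pairs of indices can coincide, namely $(k,k')$
and the six pairs among $i,l,i',l'$, and each does so in a fraction $1/N$ of the
terms. Thus $\E\norm g^2\le v+7b^2/N$.

For DRS, the same formulas hold with $\alpha=0$ and with the average over $k$
taken over all $2N$ observations. The indices $i$ and $l$ disappear. Every term
then has conditional mean $S_\gamma w$, and the only coincidence is $k=k'$, which
occurs in a fraction $1/(2N)$ of the pairs.
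\end{proof}

The second lemma is Bernstein's inequality for vectors~\cite{ps,pinelis}. We
include its proof.

\begin{lemma}\label{lem:bernstein}
Let $\bar Z$ be the average of independent copies $Z_1,\dots,Z_M$ of a random
vector $Z$ in a Euclidean space, with $\norm Z\le c$ and $\E\norm Z^2\le s$. For
$\omega>0$, with probability at least $1-2e^{-\omega}$,
\[
\norm{\bar Z-\E Z}\le\sqrt{\frac{2s\omega}M}+\frac{2c\omega}{3M}.
\]
\end{lemma}

\begin{proof}
We may assume $s>0$. Define $t$ by $1/t=2c/3+\sqrt{Ms/(2\omega)}$, and put
$X_j=t(Z_j-\E Z)$. Then $\norm{X_j}\le2tc<3$ and $\E\norm{X_j}^2\le t^2s$. Since
$e^r-1-r\le r^2/(2(1-r/3))$ for $0\le r<3$,
\[
\E\big[e^{\norm{X_j}}-1-\norm{X_j}\big]\le q:=\frac{t^2s}{2(1-2tc/3)}.
\]
The function $\psi(z)=\cosh\norm z$ is smooth. Its Hessian has eigenvalues
$\cosh\norm z$ and $\sinh\norm z/\norm z$, both at most $\psi(z)$, and
$\psi(z+z')\le e^{\norm{z'}}\psi(z)$. As $\E X_j=0$, Taylor's formula gives, for
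fixed $z$,
\[
\E\psi(z+X_j)\le\psi(z)\Big(1+\E\int_0^1(1-u)\norm{X_j}^2e^{u\norm{X_j}}\,du\Big)
\le\psi(z)(1+q).
\]
By independence, $\E\psi(\sum_jX_j)\le e^{Mq}$. Since $\psi(z)\ge e^{\norm z}/2$,
Markov's inequality shows that $\norm{\sum_jX_j}\le\omega+Mq$ with probability at
least $1-2e^{-\omega}$. Dividing by $tM$ and substituting the value of $t$ gives
the claim.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:drs} and~\ref{thm:maml}}

\begin{proof}
Let $\bar g$ and $\bar H$ be the averages of $g$ and $H$ over the $M$ tasks.
Apply Lemma~\ref{lem:bernstein} to $g$, and to $H$ with the Frobenius norm. With
probability at least $1-4e^{-\omega}\ge1-\delta$,
\[
\norm{\bar g}\le\norm{\E g}+\sqrt{\frac{2\omega\,\E\norm g^2}M}+\frac{2b\omega}{3M},
\qquad
\norm{\bar H-\E H}_F\le a\sqrt{\frac{2\omega}M}+\frac{2a\omega}{3M}.
\]
Lemma~\ref{lem:moments} implies $\lambda\le a$, so the hypothesis forces
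$\omega/M<1/4$, and the second bound is at most $2a\sqrt{\omega/M}$. Therefore
$\bar H\succeq(\lambda-2a\sqrt{\omega/M})I\succ0$. The average loss thus has a
unique minimizer, determined by $\bar H(\hat\theta-\theta^*)=-\bar g$, and
\[
\norm{\hat\theta-\theta^*}\le\frac{\norm{\bar g}}{\lambda-2a\sqrt{\omega/M}}.
\]
Inserting the DRS moments from Lemma~\ref{lem:moments} proves
Theorem~\ref{thm:drs}. The MAML moments give
\[
\norm{\bar g}\le\frac bN+\sqrt{\frac{2v\omega}M}+b\sqrt{\frac{14\omega}{MN}}+\frac{2b\omega}{3M},
\]
and $\sqrt{14\omega/(MN)}\le2\omega/M+2/N$ proves Theorem~\ref{thm:maml}.
\end{proof}

This completes the proof of the main result.

\subsection{Proof of Theorem~\ref{thm:model}}

\begin{proof}
Given $\gamma$, the matrix $B-B_\gamma$ is the average of the $N$ independent
centered matrices $-\alpha(x_ix_i^\top-Q_\gamma)$. So the matrix in
\eqref{eq:hessian} equals $A_\gamma$. Now take the expected squared
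$Q_\gamma$-norm of \eqref{eq:adapt} given $\gamma$. The cross terms vanish
because the noise is centered and independent of the features. What remains is
$\norm{\theta-\theta_\gamma}_{A_\gamma}^2+\alpha^2\sigma_\gamma^2\tr(Q_\gamma^2)/N$,
which proves the formula. Its minimizer is
$(\E A_\gamma)^{-1}\E[A_\gamma\theta_\gamma]$, and both limits follow because
$A_\gamma\to S_\gamma$ uniformly in $\gamma$.

Finally, each eigenvector of $Q_\gamma$ with eigenvalue $r\in[0,\beta]$ is an
eigenvector of $S_\gamma$ with eigenvalue $r(1-\alpha r)^2$. This is at most $r$
when $0\le\alpha\le2/\beta$. Hence $S_\gamma\preceq Q_\gamma$, and
$F_\alpha\le F_0$ everywhere by \eqref{eq:population}.
\end{proof}

\subsection{An Example with Bias of Order $1/N$}\label{app:example}

Take $p=1$, $\alpha=1/2$, no noise, and two equally likely tasks. In the first,
$\theta_\gamma=-1$ and $x$ is uniform on $\{-1,1\}$. In the second,
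$\theta_\gamma=1$ and $x$ is uniform on $\{0,\sqrt2\}$. Both have $Q_\gamma=1$
and $S_\gamma=1/4$, so $\theta^*=0$. The two values of
$A_\gamma=\E[H\mid\gamma]$ are $1/4$ and $1/4+1/(4N)$. Without noise, the MAML
estimate is the average of the sampled task parameters weighted by their
Hessians. By the law of large numbers, as $M\to\infty$ it converges almost surely
to $\E[A_\gamma\theta_\gamma]/\E A_\gamma=1/(2N+1)$.

\section{Postponed Proof from Section~\ref{sec:nonconvex}}\label{app:nonconvex}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Suppose that $f$ has $\nu$-Lipschitz gradient and that a random vector $G$
satisfies $\langle\nabla f(\theta),\E G\rangle\ge\norm{\nabla f(\theta)}^2-r$ and
$\nu\,\E\norm G^2\le c$. Taking expectations in
$f(\theta-\eta G)\le f(\theta)-\eta\langle\nabla f(\theta),G\rangle+\nu\eta^2\norm G^2/2$
gives
\begin{equation}\label{eq:descent}
\norm{\nabla f(\theta)}^2\le r+\frac{f(\theta)-\E f(\theta-\eta G)}\eta+\frac{\eta c}2 .
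\end{equation}
By \textbf{B2--3}, this applies to a test step with $r=0$ and $c=\mu(L^2+V^d/N)$,
and to a DRS training step with $r=0$ and $c=C_{tr}$.

For MAML, suppressing $\gamma$ in the risk,
\[
\nabla F_\alpha(\theta)=\E_\gamma\big[(I-\alpha\nabla^2\R(\theta))\,
\nabla\R(\theta-\alpha\nabla\R(\theta))\big].
\]
The first factor has norm at most $\kappa$ and is $\alpha\mu^H$-Lipschitz. The
second has norm at most $L$ and is $\kappa\mu$-Lipschitz. So
$\norm{\nabla F_\alpha}\le\kappa L$, and we may take
$\nu=\kappa^2\mu+\alpha\mu^HL$. The estimate $(I-\alpha\hat h)\hat g_2$ has mean
$\E[(I-\alpha\nabla^2\R(\theta))\nabla\R(\theta-\alpha\hat g_1)]$. This mean has
norm at most $\kappa L$ and lies within $\kappa\mu\alpha\sqrt{V^d/N}$ of
$\nabla F_\alpha(\theta)$. Since $\hat h$ is independent of $\hat g_2$ given the
task, and $\kappa\le7/6$,
\[
\E\norm{(I-\alpha\hat h)\hat g_2}^2
\le\Big(\kappa^2+\frac{\alpha^2V^h}D\Big)\Big(L^2+\frac{V^d}N\Big)
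\le2\Big(L^2+\frac{V^d}N\Big).
\]
The average $G$ over $M$ tasks therefore has
$\E\norm G^2\le\kappa^2L^2+2(L^2+V^d/N)/M$. Thus \eqref{eq:descent} applies with
$r=\alpha\mu\kappa^2L\sqrt{V^d/N}$ and $c=C_{tr}$.

Sum \eqref{eq:descent} over both stages and take expectations. The test task is
independent of $\theta^{T^{tr}}$, so the function values telescope to
\[
\E F_\alpha(\theta^0)+\E\big[(F_0-F_\alpha)(\theta^{T^{tr}})\big]
-\E\,\R(\theta^{T^{tr}+T^{te}};\gamma)\le\Delta+\alpha L^2,
\]
where we used \textbf{B1} and the bound $|F_0-F_\alpha|\le\alpha L^2$ from
\textbf{B2}. The expected sum of squared gradients is then at most
$T^{tr}r+(\Delta+\alpha L^2)/\eta+\eta W/2$, and the stated value of $\eta$
finishes the proof.
\end{proof}

\end{document}
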